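# Sharp Sample Thresholds for Tensor PCA under Memory Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a unit vector in $\mathbb R^d$ from $N$ noisy copies of its $k$-th tensor power, by arbitrary algorithms that make $T$ passes with $s$ bits of memory. Dudeja and Hsu proved that the cost $NTs$ must be of order at least $d^{\lceil (k+1)/2\rceil}$. For odd $k$ this is a factor $\sqrt d$ below the best algorithms, and for $k=3$ it is trivial. We close the gap and determine the sample threshold with its exact constant. For every $k\ge3$, all algorithms with $Ts\le d^{3/2-\varepsilon}$ fail below an explicit multiple of $d^{k/2}$ samples, and $O(d\log d)$ bits suffice above it. For odd $k$, a scalar delay equation gives the optimal overlap and the threshold for each fixed number of passes. At order three and unit signal strength, one pass needs $(\pi/6)d^{3/2}$ samples, and further passes lower this to $d^{3/2}/6$. Below the threshold, the necessary cost jumps by a polynomial factor. All lower bounds are unconditional.

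## 1 Introduction

Tensor principal component analysis (Montanari and Richard, 2014) is a standard example of a gap between statistics and computation. Order $d$ samples determine the hidden vector, whereas known efficient estimators need order $d^{k/2}$. A proof of hardness for all polynomial-time algorithms is out of reach. Restricting memory instead gives a model in which unconditional proofs are possible, and which includes gradient descent, power iteration and message passing.

Dudeja and Hsu (2024) developed this approach and showed that recovery fails when $NTs\ll d^{\lceil(k+1)/2\rceil}$. Known algorithms have cost $d^{k/2+1}$ up to logarithms, so their bound is tight for even $k$. The odd case, which they discuss separately in their Appendix F, remained open. For $k=3$, their bound already follows from the elementary requirements $N\gtrsim d$ and $s\gtrsim d$, so it shows no gap at the most studied order.

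We settle the odd case by tracking the progress of an arbitrary algorithm on the scale where its squared overlap with the signal is of order $d^{-1/2}$. On this scale, progress is governed by the polynomial
$$f(x)=k\,\mathbb E(x+Z)^{k-1},\qquad Z\sim\mathcal N(0,1).\tag{1}$$

The proof splits the signal tensor into two parts. One has small norm, and we compute its contribution to the likelihood with the sharp constant. The other has constant norm, but is spread over too many directions for a short record of a sample to detect it. The split may depend on the entire run of the algorithm, which allows us to handle repeated passes. We obtain three results.

- *A bound for all memory-bounded algorithms.* We bound the overlap by the solution of a scalar equation driven by $f$, with no assumption on the update rules.
- *Exact thresholds.* Algorithms with $O(d\log d)$ bits attain the resulting thresholds. At order three, a single pass costs exactly a factor $\pi$ in samples.
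- *Optimal cost and a jump below the threshold.* The least cost of recovery is $d^{k/2+1+o(1)}$ for every $k\geq3$. Below the threshold, the cost is at least $d^{(k+3)/2-o(1)}$, and it rises further as samples are removed.

**Notation.** Tensors carry the Euclidean inner product and norm $|\cdot|$. We write $\operatorname{Sym}$ for the average over permutations of indices, and $A[B]$ for the contraction of $B$ against the first indices of $A$. Limits are taken as $d\to\infty$, and "with high probability" means with probability $1-o(1)$. The constant $C$ does not depend on $d$ and may change between lines.

## 2 Related Work

**Algorithms for tensor PCA.** The scale $d^{k/2}$ is reached by partial traces (Hopkins et al., 2016) and by smoothing the objective (Anandkumar et al., 2017; Biroli et al., 2020; Damian et al., 2023). Our algorithms use these two ideas. We handle data reuse by orthogonalizing successive measurements, as in the analysis of first-order methods by Montanari and Wu (2022). With unrestricted memory, additional running time lowers the required signal strength continuously (Wein et al., 2019; Li, 2025). The sharp constants below are therefore a consequence of the memory restriction.

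**Memory and communication lower bounds.** The closest work is Dudeja and Hsu (2024), whose model we adopt. Like them, we regard the successive memory states as a communication transcript, following Alon et al. (1999). Bounding the mean of a Gaussian conditioned on a short message is also central to Barnes et al. (2020). More recent memory bounds concern planted bicliques and sparse signals (Garg et al., 2026), and one-pass testing of moment-matched distributions (arXiv:2612.42591). Ding et al. (2026) study memory-efficient algorithms for asymmetric tensor PCA.

**Bounds on gradual progress.** Simchowitz et al. (2018) control the progress of matrix–vector queries through an induction on truncated likelihood ratios, and our induction is of this type. Celentano et al. (2020) obtain exact error bounds for first-order methods. Both restrict how an algorithm may access the data. Here each update is an arbitrary function of a whole sample.

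## 3 Problem Setup

### 3.1 Data model

Fix $k\ge3$ and $\lambda>0$. The signal $u$ is uniform on the unit sphere of $\mathbb R^d$, and the samples are
$$X_b=\lambda u^{\otimes k}+G_b,\qquad b=1,\dots,N.$$
The entries of the tensors $G_b$ are independent standard Gaussians, independent of $u$. Lower bounds for this prior also hold for the worst-case unit vector.

### 3.2 Memory-bounded algorithms

**Definition 1.** An *$(N,T,s)$-algorithm* reads $X_1,\dots,X_N$ in order, $T$ times. At each of the $NT$ steps, it replaces its state in $\{0,1\}^s$ by a measurable function of that state and the current sample. It then outputs a unit vector $\hat u$ as a function of the final state. These functions may depend on the step and on an independent random seed.

A sequence of algorithms *weakly recovers* $u$ if $\mathbb P(\langle\hat u,u\rangle^2\ge c)\ge c$ for some $c>0$ and all large $d$. It *strongly recovers* $u$ if $\langle\hat u,u\rangle^2\to1$ in probability.

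### 3.3 The overlap equation

For $\alpha\ge0$, consider
$$x_\alpha(r)=\alpha\int_{(r-1)_+}^{r}f\big(x_\alpha(r')\big)\,dr',\qquad r\ge0.\tag{2}$$
Here $r$ counts passes and $\alpha$ stands for $\lambda^2N/d^{k/2}$. Since $f$ is locally Lipschitz, (2) has a unique continuous solution up to a possible blow-up time. Define
$$\alpha_T=\sup\{\alpha:\ x_\alpha\text{ is finite on }[0,T]\},\qquad \alpha_\infty=\sup_{x>0}\frac{x}{f(x)}.$$

## 4 Limits of Memory-Bounded Estimation

### 4.1 Assumptions

We consider sequences of $(N,T,s)$-algorithms satisfying the following conditions, for fixed $\alpha\ge0$ and $\varepsilon>0$.

- **(A.1)** $\limsup\lambda^2N/d^{k/2}\le\alpha$.
- **(A.2)** $NTs\le d^{(k+3)/2-\varepsilon}$.

When $N\asymp d^{k/2}$, condition (A.2) allows $Ts$ to be nearly $d^{3/2}$. An algorithm with nearly linear memory may thus make nearly $\sqrt d$ passes.

### 4.2 Overlap bound: main theorem

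**Theorem 2 (Overlap bound).** Assume (A.1)–(A.2), and fix $\delta>0$.

1. If $y>0$ satisfies $\alpha f(y)<y$, then $\sqrt d\,\langle\hat u,u\rangle^2\le y+\delta$ with high probability. Here $T$ may grow with $d$.
2. If $T$ is fixed and $\alpha<\alpha_T$, then $\sqrt d\,\langle\hat u,u\rangle^2\le x_\alpha(T)+\delta$ with high probability.

In particular, weak recovery is impossible if $\alpha<\alpha_\infty$, or if $T$ is fixed and $\alpha<\alpha_T$.

*Proof.* See Appendix A. ∎

### 4.3 Interpretation

The following picture explains (2), although the proof does not assume it. A posterior whose mean has squared norm $x/\sqrt d$ holds at least about $x\sqrt d/2$ nats of information. If it is otherwise isotropic, two draws from it have overlap about $(x+Z)/\sqrt d$. The next contraction of the data then has signal strength proportional to the $(k-1)$-st moment of this overlap, which gives $f$. The integral in (2) covers only the most recent pass, because reading a sample again updates its contribution and does not supply independent noise.

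## 5 Thresholds and Their Attainment

### 5.1 Evaluation of the thresholds

**Proposition 3 (Threshold values).** For odd $k$,
$$\alpha_1=\int_0^\infty\frac{dx}{f(x)},\qquad \alpha_T\downarrow\alpha_\infty\quad\text{as }T\to\infty.$$
For even $k$, we have $\alpha_T=\infty$ for each fixed $T$, and $\alpha_\infty=1/\big(k\,(k-1)!!\big)$.

*Proof.* The polynomial $f$ has nonnegative coefficients. For even $k$ it vanishes at zero, so $x_\alpha\equiv0$ and $\alpha_\infty=1/f'(0)$.

For odd $k$, we have $f(0)>0$. On $[0,1]$, equation (2) reads $x'=\alpha f(x)$, which gives $\alpha_1$. Picard iteration from zero shows that $x_\alpha(r)$ is nondecreasing in $r$ and $\alpha$, and is at most $y$ whenever $\alpha f(y)\le y$. Hence $\alpha_T\ge\alpha_\infty$.

Suppose that $\alpha>\alpha_\infty$ and that $x_\alpha$ never blows up. A finite limit would be a positive solution of $x=\alpha f(x)$, so $x_\alpha(r)\to\infty$. On $[r_0,r_0+\frac12]$, the solution dominates that of $z'=\alpha f(z)$ with $z(r_0)=\alpha\int_{r_0-1/2}^{r_0}f(x_\alpha)$. Since $\deg f\ge2$, the latter blows up on this interval when $r_0$ is large. This is a contradiction. ∎

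For $k=3$, we have $f(x)=3(1+x^2)$. Therefore
$$\alpha_1=\frac\pi6,\qquad\alpha_\infty=\frac16,\qquad x_\alpha(1)=\tan(3\alpha)\ \text{ for }\alpha<\alpha_1.$$

### 5.2 Matching algorithms

**Theorem 4 (Attainment).** Suppose $\lambda^2N/d^{k/2}\to\alpha>0$. Each of the following is achieved with $s=O(d\log d)$, for every unit signal $u$.

1. For odd $k$, fixed $T$, $\alpha<\alpha_T$ and any fixed $\delta>0$: overlap $\sqrt d\,\langle\hat u,u\rangle^2\ge x_\alpha(T)-\delta$ with high probability.
2. For odd $k$, fixed $T$ and $\alpha>\alpha_T$: strong recovery.
3. For every $k\ge3$ and $\alpha>\alpha_\infty$: strong recovery, with $T=O(1)$ for odd $k$ and $T=O(\log d)$ for even $k$.

*Proof.* See Appendix B. ∎

These algorithms satisfy (A.2) for every $\varepsilon<1/2$, so the thresholds of Theorem 2 are exact. Raising the memory from $O(d\log d)$ to $d^{3/2-\varepsilon}$ does not change them.

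## 6 The Cost of Recovery

The proof of Theorem 2 gives stronger cost bounds when samples are scarcer.

**Theorem 5 (Cost below the threshold).** Fix $j\in\{1,\dots,k-2\}$ and $\varepsilon>0$. There is $c=c(k,\lambda)>0$ such that every $(N,T,s)$-algorithm with
$$N\le c\,d^{(k+1-j)/2},\qquad NTs\le d^{(k+j+2)/2-\varepsilon}$$
satisfies $\sqrt d\,\langle\hat u,u\rangle^2\le2$ with high probability.

*Proof.* See Appendix A. ∎

The case $j=1$ improves the exponent of Dudeja and Hsu below the threshold by $1$ for odd $k$ and by $1/2$ for even $k$. The case $j=k-2$ shows that the cost is at least $d^{k-o(1)}$ when $N\le c\,d^{3/2}$.

**Corollary 6 (Optimal cost).** For every $k\ge3$, weak recovery requires $NTs=\Omega(d^{k/2+1})$. Strong recovery is possible at cost $O(d^{k/2+1}\log d)$ for odd $k$, and $O(d^{k/2+1}\log^2d)$ for even $k$.

*Proof.* For a fixed unit vector $v$, the spherical cap bound gives
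$$\mathbb P(\langle v,u\rangle^2\ge a)\le2e^{-da/2}.\tag{3}$$
Given the seed, there are at most $2^s$ outputs, so weak recovery forces $s=\Omega(d)$. This proves the lower bound along dimensions where $\lambda^2N\ge\alpha_\infty d^{k/2}/2$. Along the remaining dimensions, Theorem 2 with $\varepsilon=1/2$ forces $NTs>d^{k/2+1}$ eventually. The upper bounds follow from Theorem 4. ∎

## 7 Discussion and Conclusion

At every order, memory-bounded tensor PCA has a sharp threshold at $\alpha_\infty d^{k/2}/\lambda^2$ samples. With nearly linear memory, $O(\log d)$ passes suffice just above it, while $d^{1/2-o(1)}$ passes are necessary just below it. For odd orders, equation (2) also determines the value of each additional pass.

**Limitations.** The order and signal strength are fixed, and the noise is Gaussian. We do not claim that the cost bounds below the threshold are tight. In particular, the threshold may persist beyond $Ts=d^{3/2}$, where our estimate for the diffuse part of the signal stops being negligible.

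## Appendix A: Proof of the Lower Bounds

We prove Theorems 2 and 5 together, taking $j=1$ for Theorem 2. By fixing the most favorable seed, we may assume that the algorithm is deterministic. We may also assume $\varepsilon\le1/2$. Set
$$\sigma^2=d^{-(k-j)/2},\qquad D=d^{\varepsilon/10},\qquad m=Ts+\log^2d.$$
The hypotheses give
$$\sigma^2\le 1/d,\qquad N\sigma^2\le C\sqrt d,\qquad Nm\,d^{-(k+j+1)/2}\le 2d^{1/2-\varepsilon}\log^2d.\tag{4}$$

Write $u=g/|g|$ with $g\sim\mathcal N(0,I/d)$, and let $F=\lambda u^{\otimes k}$. The vectors $g',g''$ denote independent copies of $g$. Fix a constant $\bar x\ge1$, to be chosen in Section A.6.

Call a family of nonnegative random variables *tame* if, for each fixed $p$, their $p$-th moments are uniformly at most $d^{o(1)}$. By Markov's inequality, polynomially many tame variables are all at most $D$ with high probability.

### A.1 Transcripts

Let $\tau_t$ be the list of states up to step $t$. Each step constrains only the sample being read. Hence the datasets that produce a given $\tau_t$ form a product set $\prod_bA_{b,t}$, determined by $\tau_t$.

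Let $\gamma_a$ be the standard Gaussian law on tensors, shifted to have mean $a$. Given $(g,\tau_t)$, the samples are independent with laws $\gamma_F(\cdot\mid A_{b,t})$. Define
$$\ell_{b,t}=\frac{\gamma_F(A_{b,t})}{\gamma_0(A_{b,t})},\qquad e_{b,t}=1-\frac1{\ell_{b,t}},\qquad J_t=\frac2{\sqrt d}\sum_b\log\ell_{b,t}.$$

Let $\mathbb P_0$ be the law under which all samples are pure noise, independent of $g$. The likelihood ratio of $(g,\tau_t)$ between $\mathbb P$ and $\mathbb P_0$ is $\prod_b\ell_{b,t}$. Thus every event $E$ determined by $(g,\tau_t)$ satisfies
$$\mathbb P(E,\ J_t\le y)\le e^{y\sqrt d/2}\,\mathbb P_0(E).\tag{5}$$

Let $\mathbb P^{(b)}$ be the law under which only $X_b$ is replaced by pure noise. Under it, $X_b$ has conditional law $\gamma_0(\cdot\mid A_{b,t})$ given $(g,\tau_t)$. By Cauchy–Schwarz, every $W\ge0$ satisfies
$$\mathbb EW\le e^{\lambda^2/2}\big(\mathbb E^{(b)}W^2\big)^{1/2}.\tag{6}$$

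**Lemma 7 (Typical transcripts).** The variables $\ell_{b,t}$ and $1/\ell_{b,t}$ are tame. With high probability, $\gamma_0(A_{b,t})\ge e^{-m}$ for all $b,t$.

*Proof.* We have
$$\frac1{\ell_{b,t}}=\mathbb E\Big[\frac{d\gamma_0}{d\gamma_F}(X_b)\,\Big|\,g,\tau_t\Big],\qquad \ell_{b,t}=\mathbb E^{(b)}\Big[\frac{d\gamma_F}{d\gamma_0}(X_b)\,\Big|\,g,\tau_t\Big].\tag{7}$$
Both densities have bounded moments because $|F|=\lambda$. Jensen's inequality and (6) give tameness.

Given the other samples, $\tau_t$ is determined by the states written just after reading $X_b$. It therefore takes at most $2^{Ts}$ values, and each value requires $X_b$ to lie in the corresponding set $A_{b,t}$. Consequently,
$$\mathbb P^{(b)}\big(\gamma_0(A_{b,t})<e^{-m}\big)\le2^{Ts}e^{-m}\le e^{-\log^2d}.$$
Apply (6) and a union bound. ∎

### A.2 Splitting the signal

Define the smoothed powers and the Hermite tensors by
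$$Q_n(w)=\mathbb E(w+g')^{\otimes n},\qquad H_i(z)=\mathbb E\big(z+\sqrt{-1}\,g''\big)^{\otimes i}.$$
Every positive tensor power of $g'+\sqrt{-1}\,g''$ has mean zero, so
$$(w+z)^{\otimes k}=\sum_{i=0}^k\binom ki\operatorname{Sym}\big(Q_{k-i}(w)\otimes H_i(z)\big).\tag{8}$$

Next, $|Q_n(w)|^2=\mathbb E\langle w+g',w+g''\rangle^n$. The variable $\sqrt d\langle g',g''\rangle$ converges to $Z$ with all moments, and $\sqrt d\langle w,g'+g''\rangle$ is a centered Gaussian of variance $2|w|^2$. Hence, uniformly for bounded $\sqrt d|w|^2$,
$$d^{n/2}|Q_n(w)|^2=\mathbb E\big(\sqrt d|w|^2+Z\big)^n+o(1).\tag{9}$$

For symmetric tensors $Q,Q'$ of order $k-1$, counting permutations gives
$$k\big\langle\operatorname{Sym}(Q\otimes a),\operatorname{Sym}(Q'\otimes a')\big\rangle=\langle Q,Q'\rangle\langle a,a'\rangle+(k-1)\langle Q[a'],Q'[a]\rangle.\tag{10}$$

Let $\mathcal P$ be the set of pairs $(w,z)$ with
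$$\sqrt d|w|^2\le\bar x,\qquad \big||z|^2-1\big|\le d^{-1/3},\qquad\big||w+z|^2-1\big|\le d^{-1/3}.$$
Multiply (8) by $\lambda/|w+z|^k$. Let $S(w,z)$ be the sum of the resulting terms with $i\le j$, and let $R(w,z)$ be the sum of those with $i>j$. Then $F=S+R$ whenever $g=w+z$.

**Lemma 8 (Size of the small part).** Uniformly on $\mathcal P$,
$$|S(w,z)|^2\le\sigma^2\big(\varphi(\sqrt d|w|^2)+o(1)\big).$$
Here $\varphi=\lambda^2f$ if $j=1$. If $j>1$, then $\varphi$ is a constant depending only on $k,\lambda,\bar x$.

*Proof.* Expanding the definition of $H_i$ and using (9) shows that $|H_i(z)|\le C$ on $\mathcal P$. The term of index $i$ thus has norm at most $Cd^{-(k-i)/4}$. This proves the case $j>1$.

For $j=1$, the term $i=0$ is negligible. Put $Q=Q_{k-1}(w)$. By (10),
$$|k\operatorname{Sym}(Q\otimes z)|^2=k|Q|^2|z|^2+k(k-1)|Q[z]|^2.$$
The constraints defining $\mathcal P$ give $\langle w,z\rangle=O(d^{-1/3})$. With $a=w+g'$ and $a'=w+g''$, Cauchy–Schwarz yields
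$$|Q[z]|^2=\mathbb E\big[\langle a,z\rangle\langle a',z\rangle\langle a,a'\rangle^{k-2}\big]\le Cd^{-2/3}d^{-(k-2)/2}=o(\sigma^2).$$
Now apply (9). ∎

For $(w,z)\in\mathcal P$ with $w+z=g$, define
$$a_{b,t}=1-\frac{\gamma_R(A_{b,t})}{\gamma_F(A_{b,t})},\qquad \rho_{b,t}=\frac{\gamma_R(A_{b,t})}{\gamma_0(A_{b,t})}-1.$$
These measure the effects of $S$ and $R$, respectively, and satisfy
$$e_{b,t}=a_{b,t}+\rho_{b,t}/\ell_{b,t}.\tag{11}$$

### A.3 The small part

An *interval* is a set of cyclically consecutive sample indices.

**Lemma 9 (Effect of the small part).** With high probability, for every $t$, every interval $I$, and every $(w,z)\in\mathcal P$ with $w+z=g$,
$$\Big(\sum_{b\in I}a_{b,t}^2\Big)^{1/2}\le\sqrt{|I|}\,|S|+CD,\qquad\Big(\sum_ba_{b,t}^4\Big)^{1/4}\le CD.$$

*Proof.* Write $\zeta_b=\langle G_b,S\rangle$. Let $\Delta\ge0$ be the least number such that, for all pairs in $\mathcal P$ and all intervals,
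$$\Big(\sum_{b\in I}\zeta_b^2\Big)^{1/2}\le\sqrt{|I|}\,|S|+\Delta,\qquad\Big(\sum_b\zeta_b^4\Big)^{1/4}\le(3N)^{1/4}|S|+\Delta.$$

For fixed $S$ and $I$, each left side is $C\sigma$-Lipschitz in the noise, and its mean is at most the first term on the right. For any fixed $C'$, the set $\mathcal P$ has a net of mesh $d^{-C'}$ with $e^{O(d\log d)}$ points. The derivatives of $S$ are polynomially bounded, so the expected discretization error is $o(1)$ for large $C'$. Gaussian concentration and a union bound give
$$\mathbb E\Delta\le C\sigma\sqrt{d\log d}+o(1)\le C\sqrt{\log d}.$$
Since $\Delta$ is itself $C\sigma$-Lipschitz, $e^{\Delta}$ is tame. Taking $I=\{b\}$ also gives
$$\sup_{\mathcal P}|\langle G_b,S\rangle|\le\Delta+C\sigma.\tag{12}$$

For each fixed pair with $w+z=g$, the Gaussian density formula gives
$$a_{b,t}=\mathbb E\big[1-e^{-\zeta_b-|S|^2/2}\mid g,\tau_t\big].$$
By (12), the integrand differs from $\zeta_b$ by at most $Ce^\Delta(\zeta_b^2+|S|^2)$. By (4), $N|S|^4\le C$. The vector of these differences therefore has Euclidean norm at most $Ce^\Delta(1+\Delta)^2\le Ce^{2\Delta}$.

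Jensen's inequality now proves both claims with $D$ replaced by $\mathbb E[e^{2\Delta}\mid g,\tau_t]$. These conditional expectations are tame and do not depend on the pair. ∎

### A.4 The diffuse part

**Lemma 10 (Effect of the diffuse part).** There are closed sets $\mathcal G_t\subset\{z:||z|^2-1|\le d^{-1/3}\}$, each determined by $\tau_t$ and of $\mathcal N(0,I/d)$-measure at least $1/2$, with the following property. With high probability, for every $t$ and every $(w,z)\in\mathcal P$ with $w+z=g$ and $z\in\mathcal G_t$,
$$\sum_b(\rho_{b,t}/\ell_{b,t})^2\le d^{1/2-\varepsilon/2}.$$

*Proof.* **Smoothing.** Fix $b,t$ and put $A=A_{b,t}$. Write a standard Gaussian tensor as $Y+Y'$, with independent summands of covariance $I/2$. Define
$$h(y)=\mathbb P(y+Y'\in A),\qquad\Xi(y)=\nabla\log h(y)=2\,\mathbb E[Y'\mid y+Y'\in A].$$
Let $\mu$ be the law of $Y$ given $Y+Y'\in A$. These objects depend only on $A$.

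For every tensor $v$, Jensen's inequality gives $\langle v,\Xi(y)/2\rangle\le|v|^2/4+\log(1/h(y))$. Taking $v=\Xi(y)$ yields $|\Xi|^2\le4\log(1/h)$. Since $\mathbb E_\mu(1/h)=1/\gamma_0(A)$,
$$\mathbb E_\mu|\Xi|^2\le4\log\frac1{\gamma_0(A)}.\tag{13}$$

Differentiating $\gamma_{\theta R}(A)=\mathbb Eh(Y+\theta R)$ and changing variables gives
$$\frac d{d\theta}\frac{\gamma_{\theta R}(A)}{\gamma_0(A)}=\mathbb E_\mu\Big[\langle\Xi(Y),R\rangle\,e^{2\theta\langle Y,R\rangle-\theta^2|R|^2}\Big].$$
Integrate over $\theta\in[0,1]$, and use Cauchy–Schwarz and $R=F-S$. We obtain
$$\rho_{b,t}^2\le W_{b,t}\,\mathbb E_\mu\langle\Xi,R\rangle^2,\qquad W_{b,t}=\mathbb E_\mu\exp\Big(4|\langle Y,F\rangle|+4\sup_{\mathcal P}|\langle Y,S\rangle|\Big).\tag{14}$$

Under $\mathbb P^{(b)}$, write $X_b=Y+Y'$. Then $W_{b,t}$ is the conditional expectation of the displayed exponential given $(g,\tau_t)$. That exponential is tame by (12) and $|F|=\lambda$. By Jensen's inequality and (6), $W_{b,t}$ is tame under $\mathbb P$.

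**A bound independent of $w$.** By (9) and the definition of $R$,
$$\mathbb E_\mu\langle\Xi,R(w,z)\rangle^2\le C\sum_{i>j}d^{-(k-i)/2}\,\mathbb E_\mu\big|(\operatorname{Sym}\Xi)[H_i(z)]\big|^2=:\Theta_{b,t}(z).$$
For a fixed symmetric tensor $\xi$, the Hermite isometry states that $\mathbb E|\xi[H_i(g')]|^2=i!\,d^{-i}|\xi|^2$. Together with (13), this gives
$$\mathbb E_{g'}\Theta_{b,t}(g')\le Cd^{-(k+j+1)/2}\log\frac1{\gamma_0(A_{b,t})}.$$

Define
$$\mathcal G_t=\Big\{z:\ \big||z|^2-1\big|\le d^{-1/3},\quad\sum_b\Theta_{b,t}(z)\le4\,\mathbb E_{g'}\sum_b\Theta_{b,t}(g')\Big\}.$$
Each $\Theta_{b,t}$ is a polynomial, so this set is closed. By Markov's inequality, its measure is at least $3/4-o(1)$.

Finally, (4), (14) and Lemma 7 show that, with high probability, the sum in the lemma is at most $CD^3d^{1/2-\varepsilon}\log^2d\le d^{1/2-\varepsilon/2}$. ∎

### A.5 A closed inequality for the likelihood

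Let $V_t=\sum_be_{b,t}^2$. Let $\vartheta$ be the first time that $V_t>\bar x\sqrt d$, with $\vartheta=NT$ if there is no such time.

**Lemma 11 (Likelihood recursion).** With high probability, the following hold for all $t$, with deterministic error terms that are uniform in $t$ and $I$.

- (a) $|J_t-J_{t-1}|=o(1)$.
- (b) If $J_t\le\bar x-\frac12$, then every interval $I$ satisfies $\sum_{b\in I}e_{b,t}^2\le|I|\sigma^2\varphi\big((J_t)_+\big)+o(\sqrt d)$.
- (c) If $J_t\le\bar x-\frac12$ and $t\le\vartheta$, then $J_t\le V_t/\sqrt d+o(1)$.

*Proof.* (a) Only one factor $\ell_{b,t}$ changes at each step, and all factors lie in $[1/D,D]$ by Lemma 7.

(b) Under $\mathbb P_0$, the vector $g$ is independent of $\mathcal G_t$. The Gaussian isoperimetric inequality therefore gives
$$\mathbb P_0\big(\sqrt d\operatorname{dist}(g,\mathcal G_t)^2>x\big)\le e^{-x\sqrt d/2}.$$
Apply (5) with $x=y+d^{-1/4}$, and take a union bound over $t$ and over $y\in d^{-1/4}\mathbb Z\cap[0,\bar x]$. With high probability, whenever $J_t\le\bar x-\frac12$, we can write
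$$g=w+z,\qquad z\in\mathcal G_t,\qquad\sqrt d|w|^2\le(J_t)_++2d^{-1/4}.$$

Also $||g|^2-1|\le d^{-1/3}$ with high probability, so $(w,z)\in\mathcal P$. Lemmas 9 and 10 hold for all admissible pairs simultaneously, and hence for this one. By (11),
$$\Big(\sum_{b\in I}e_{b,t}^2\Big)^{1/2}\le\sqrt{|I|}\,|S|+o(d^{1/4}).$$
Square this inequality, and use Lemma 8 and (4).

(c) Let $M_t=\sum_be_{b,t}$. By (7), each $e_{b,t}$ is a mean-zero martingale in the filtration generated by $(g,\tau_t)$. For $b\ne c$, the processes $e_{b,t}$ and $e_{c,t}$ never change at the same step, so their product is also a martingale. Optional stopping and Lemma 7 give
$$\mathbb EM_\vartheta^2=\mathbb EV_\vartheta\le\bar x\sqrt d+\mathbb E\max_{b,t}e_{b,t}^2=O(\sqrt d).$$
By Doob's inequality, $\max_{t\le\vartheta}|M_t|\le d^{1/3}$ with high probability.

For the pair chosen in (b), Lemma 9 and Cauchy–Schwarz give $\sum_b|a_{b,t}|^3\le Cd^{1/4}D^2$. By (11), $|\rho_{b,t}/\ell_{b,t}|\le CD$. Lemma 10 then gives
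$$\sum_b|e_{b,t}|^3\le Cd^{1/4}D^2+CDd^{1/2-\varepsilon/2}=o(\sqrt d/\log d).$$

Every real $v\le1-1/D$ satisfies $-\log(1-v)\le v+v^2/2+C|v|^3\log D$. Applying this to each $e_{b,t}$ yields
$$\sum_b\log\ell_{b,t}\le M_t+V_t/2+o(\sqrt d),$$
which proves (c). ∎

### A.6 Completion of the proofs

We work on the event of Lemma 11.

**Theorem 2(1) and Theorem 5.** In the first case, take the given $y$. In the second, take $y=1$. Set $\bar x=y+1$, and in the second case choose $c<1/\varphi(1)$. In both cases,
$$\limsup N\sigma^2\varphi(y)/\sqrt d<y.\tag{15}$$

We prove by induction that $J_t\le y$ and $V_t\le y\sqrt d$. Both quantities vanish at $t=0$. If the bounds hold before time $t$, then $t\le\vartheta$, and (a) gives $J_t\le y+o(1)$. By (b) and (15), $V_t/\sqrt d$ is below $y$ by a fixed margin. By (c), $J_t\le y$, which completes the induction.

Under $\mathbb P_0$, the output is independent of $u$. Hence (3) and (5) give
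$$\mathbb P\big(\sqrt d\langle\hat u,u\rangle^2>y+\delta,\ J_{NT}\le y\big)\le2e^{-\delta\sqrt d/2}.\tag{16}$$
This proves both statements.

**Theorem 2(2).** Along any subsequence where $N$ is bounded, part (1) applies with $\alpha=0$. We may therefore assume $N\to\infty$.

For small $\eta>0$, Grönwall's inequality shows that
$$y(r)=\eta+\alpha\int_{(r-1)_+}^rf(y(r'))\,dr'$$
has a continuous solution on $[0,T]$, which converges uniformly to $x_\alpha$ as $\eta\to0$. Set $\bar x=1+\max_{[0,T]}y$. We prove by induction that $J_t\le y(t/N)$ and $V_t\le y(t/N)\sqrt d$.

Assume these bounds before time $t$. As above, $t\le\vartheta$ and $J_t\le y(t/N)+o(1)$. Divide the last $\min(t,N)$ steps into at most $K$ consecutive groups, each of length at most $\lceil N/K\rceil$, where $K$ is a large constant.

Consider a group that ends at time $t'$ and reads the interval $I$. Its samples are not read again up to time $t$, so $e_{b,t}=e_{b,t'}$ for $b\in I$. Samples not yet read have $e_{b,t}=0$. Applying (b) at the end of each group gives
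$$\frac{V_t}{\sqrt d}\le\alpha\sum_{\text{groups}}\frac{|I|}{N}f\big(y(t'/N)\big)+o(1).$$

This is a Riemann sum. By uniform continuity, for large $K$ the right side is at most $y(t/N)-\eta/2$, uniformly in $t$. Part (c) completes the induction. Finally, apply (16) at level $y(T)$ and take $\eta$ small. ∎

## Appendix B: Analysis of the Algorithms

The algorithms store a bounded number of vectors, with $O(\log d)$ bits per coordinate. Each new vector is a linear function of a block of samples, with coefficients determined by the stored vectors. It can therefore be accumulated while the block is read. With high probability all entries are polynomially bounded, so its rounding error can be made smaller than any fixed inverse power of $d$.

### B.1 Tracking the overlap equation

Let $k$ be odd and put $n=k-1$. Divide the samples into $K$ blocks of size $B=\lfloor N/K\rfloor$, where $K$ is a large constant. The sum of block $b$, divided by $\sqrt B$, is
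$$X^{(b)}=\lambda\sqrt B\,u^{\otimes k}+G^{(b)},$$
where $G^{(b)}$ is a standard Gaussian tensor. In this section, $t=1,\dots,TK$ counts block visits.

**Orthogonal measurements.** For a subspace $U$ of bounded dimension, let $\mathcal A(U)$ be the space of symmetric $n$-tensors invariant under all orthogonal maps that fix $U$ pointwise. It contains $Q_n(v)$ for every $v\in U$. Equip it with the inner product
$$[Q,Q']=\langle Q,Q'\rangle+n\langle Q[e],Q'[e]\rangle,$$
where $e$ is any unit vector orthogonal to $U$. This value is unchanged when $U$ is enlarged. Summing over an orthonormal basis of $U^\perp$ gives $|Q[e]|^2\le|Q|^2/(d-\dim U)$. Thus $[Q,Q]=(1+O(1/d))|Q|^2$.

By (10) and invariance, every $a\perp U$ and $a'\in\mathbb R^d$ satisfy
$$k\big\langle\operatorname{Sym}(Q\otimes a),\operatorname{Sym}(Q'\otimes a')\big\rangle=[Q,Q']\langle a,a'\rangle.\tag{17}$$

**The algorithm.** Start from $v_0=0$. At visit $t$, to block $b$, let $U_t=\operatorname{span}(z_1,\dots,z_{t-1})$, and let $\mathcal I_t$ be the set of visits to this block up to and including $t$. One Gram–Schmidt step for $[\cdot,\cdot]$ defines $E_t\in\mathcal A(U_t)$ and coefficients $c_{t,i}$ with
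$$Q_n(v_{t-1})=\sum_{i\in\mathcal I_t}c_{t,i}E_i,$$
where the nonzero $E_i$ are orthonormal. If the residual vanishes, set $E_t=0$ and give it coefficient zero from then on.

While reading the block, compute the vector $z_t\in U_t^\perp$ defined by
$$\langle z_t,a\rangle=\sqrt k\,\big\langle X^{(b)},\operatorname{Sym}(E_t\otimes a)\big\rangle,\qquad a\perp U_t.$$
Then set
$$y_t=\frac{\lambda\sqrt{kB}}d\sum_{i\in\mathcal I_t}c_{t,i}z_i,\qquad v_t=\sum_{i=\max(1,t-K+1)}^ty_i.$$
Only the vectors $z_i$ are stored, since all other quantities are functions of them.

**Lemma 12 (Overlap recursion).** Define $x_0=0$ and
$$x_t=\frac\alpha K\sum_{i=\max(1,t-K+1)}^tf(x_{i-1}).$$
For each $t\le TK$, both $\sqrt d\langle v_t,u\rangle$ and $\sqrt d|v_t|^2$ converge to $x_t$ in probability.

*Proof.* Let $P_t$ project onto $U_t^\perp$. If $E_t\ne0$, then by (17) the measurements at visit $t$ use orthonormal tensors, orthogonal to all those used earlier on the same block. Adaptive orthonormal measurements of a standard Gaussian are independent standard Gaussians. Hence, conditionally on the past,
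$$z_t=P_t(\beta_tu+\xi_t),\qquad\beta_t=\lambda\sqrt{kB}\langle E_t,u^{\otimes n}\rangle,\qquad\xi_t\sim\mathcal N(0,I).$$

We first show by induction that $|(I-P_t)u|^2=O_{\mathbb P}(d^{-1/2})$. Assume this at time $t$. Let $\bar Q$ be the average of $(Ou)^{\otimes n}$ over orthogonal maps $O$ fixing $U_t$ pointwise. Then
$$|\bar Q|^2=\mathbb E_O\langle u,Ou\rangle^n=O_{\mathbb P}(d^{-n/2}).$$
By invariance, $|\langle E_t,u^{\otimes n}\rangle|=|\langle E_t,\bar Q\rangle|\le|\bar Q|$. Thus $\beta_t=O_{\mathbb P}(d^{1/4})$, and whenever $E_t\neq0$,
$$|z_t|^2=d(1+o_{\mathbb P}(1)),\qquad\langle z_t,u\rangle=\beta_t+O_{\mathbb P}(1).$$
The $z_i$ are mutually orthogonal, so the bound holds at time $t+1$.

Now assume the lemma before time $t$. By (9), $c_{t,i}=O_{\mathbb P}(d^{-n/4})$. The preceding estimates give
$$\langle y_t,u\rangle=\frac{\lambda^2kB}d\big\langle Q_n(v_{t-1}),u^{\otimes n}\big\rangle+o_{\mathbb P}(d^{-1/2}),$$
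$$|y_t|^2=\frac{\lambda^2kB}d|Q_n(v_{t-1})|^2+o_{\mathbb P}(d^{-1/2}).$$
We have $\langle Q_n(v),u^{\otimes n}\rangle=d^{-n/2}\mathbb E(\sqrt d\langle v,u\rangle+Z)^n$. Together with (9), this shows that both displayed quantities, multiplied by $\sqrt d$, converge to $(\alpha/K)f(x_{t-1})$.

The summands of $v_t$ come from distinct blocks, so they are orthogonal. Summing proves the lemma. ∎

With rounding, define $U_t$, $v_t$ and $E_t$ from the stored vectors. These choices still depend only on the past, so the conditional law of the unrounded $z_t$ is unchanged. Its stored version differs by a negligible error, and Lemma 12 remains valid.

The recursion for $x_t$ is the left-endpoint discretization of (2). By Grönwall's inequality, $x_{\lfloor Kr\rfloor}\to x_\alpha(r)$ as $K\to\infty$, for every $r\le T$ before blow-up. Outputting $v_{TK}/|v_{TK}|$ proves Theorem 4(1).

### B.2 Escape from the critical scale

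**Lemma 13 (Amplification).** Fix $k\ge3$ and $\beta>0$, and put $\kappa=\max(1,36/\beta)$. Given a unit vector $v$ with $\sqrt d\langle v,u\rangle^2\ge\kappa$, one pass over $(2\beta+o(1))d^{k/2}/\lambda^2$ fresh samples achieves strong recovery with $O(d\log d)$ bits.

*Proof.* Let $x=\sqrt d\langle v,u\rangle^2$. Contract the normalized sum of $\lceil\beta'd^{k/2}/\lambda^2\rceil$ fresh samples against $v^{\otimes(k-1)}$. The result is $qu+\xi$, where $\xi\sim\mathcal N(0,I)$ and $q^2\ge\beta'x^{k-1}\sqrt d$.

Except with probability $2e^{-q^2/8}+e^{-\Omega(d)}$, its component along $u$ has magnitude at least $|q|/2$, and its orthogonal component has squared norm at most $2d$. After normalization, the new rescaled overlap therefore satisfies
$$x'\ge\tfrac19\min(\beta'x^{k-1},\sqrt d).$$

At step $i\geq1$, take $\beta'=\beta2^{-i}$. Since $k-1\ge2$ and $\beta\kappa\ge36$, induction gives $x\ge\min(2^i\kappa,\sqrt d/9)$. Stop once $2^i\kappa\ge\sqrt d/9$. There are $O(\log d)$ steps, each with $q^2\ge\sqrt d$, so all succeed with high probability.

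One further step with $\beta'=\beta$ has $q^2=\Omega(d^{k/2})\gg d$, and gives overlap tending to one. ∎

To prove Theorem 4(2), choose $\alpha'\in(\alpha_T,\alpha)$ and $\beta<(\alpha-\alpha')/2$. Run the algorithm of Section B.1 on the first $\lfloor\alpha'd^{k/2}/\lambda^2\rfloor$ samples. Since $x_{\alpha'}$ blows up by time $T$, for large $K$ some $x_t$ with $t\le TK$ exceeds $2\kappa$. Retain the corresponding vector $v_t/|v_t|$, and apply Lemma 13 to the unused samples at the end of the last pass.

For odd $k$, Theorem 4(3) now follows from Proposition 3.

### B.3 Even orders

Let $k=2r+2$ and choose $\alpha'\in(\alpha_\infty,\alpha)$. Let $\bar X$ be the average of the first $N'=\lfloor\alpha'd^{k/2}/\lambda^2\rfloor$ samples. Its partial trace is
$$\Pi=(\operatorname{Sym}\bar X)[I^{\otimes r}]=\lambda uu^\top+\Gamma.$$

The matrix $\Gamma$ is centered, Gaussian, symmetric and orthogonally invariant. Its traceless part is therefore distributed as that of a scaled Gaussian orthogonal ensemble (GOE) matrix. Its off-diagonal variance is
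$$\frac{|\operatorname{Sym}(I^{\otimes r}\otimes e_1\otimes e_2)|^2}{N'}=(1+o(1))\frac{2^rr!\,d^r}{k!\,N'}=(1+o(1))\frac{\lambda^2\alpha_\infty}{\alpha'd}.$$
Here the leading term counts the permutations that preserve the pairing of the first $2r$ indices and fix the last two. Also, $\operatorname{Var}(\operatorname{tr}\Gamma/d)=O(d^{-2})$.

Thus, after rescaling and up to $o_{\mathbb P}(1)$ in operator norm, $\Pi$ equals $\theta uu^\top+W$. Here $\theta=\sqrt{\alpha'/\alpha_\infty}>1$, and $W$ is a GOE matrix with off-diagonal variance $1/d$.

For this model, the top eigenvalue converges to $\theta+1/\theta$, the remaining eigenvalues lie in $[-2-o(1),2+o(1)]$, and the squared overlap of the top eigenvector with $u$ converges to $1-\theta^{-2}$ (Benaych-Georges and Nadakuditi, 2011). Hence $O(\log d)$ power iterations from a random start reach constant overlap, and each takes one pass. Rounding errors grow by at most a polynomial factor over these iterations. Applying Lemma 13 to the unused samples completes the proof of Theorem 4. ∎
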